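\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Tight Approximability of Some Low Rank\\ Subspace Recovery Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subspace recovery is often posed as minimizing a rank term plus $\lambda$ times a noise penalty. Zhang, Lin, Zhang, and Gao showed that Robust Low Rank Representation (R-LRR), its latent version, and their nuclear norm relaxations are all equivalent to Robust PCA with a rank penalty. We determine how well this common problem can be solved on arbitrary data when the noise penalty is $\sum_j\|E_{:j}\|_2^p$, $0<p<2$. Since $\lambda$ is a tuning parameter, we only ask for an objective value within $1+\eps$ of the optimum at a larger parameter $b\lambda$. The task changes from NP-hard to polynomial time solvable at
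\[
b\asymp \eps^{-\max\{1-p,0\}}\sqrt{\min\{\log(1/\eps),\,1/|1-p|\}},
\]
uniformly for $p$ in compact subsets of $(0,2)$. Thus the usual $\ell_{2,1}$ penalty is critical. A constant $b$ gives an approximation scheme for $p>1$, a power of $1/\eps$ is needed for $p<1$, and for $p=1$ the best ratio is $1+e^{-\Theta(b^2)}$ unless P $=$ NP. In particular, it is NP-hard to solve the relaxed R-LRR even if the solver may change $\lambda$ by any fixed factor, although the $\ell_{2,0}$ model that it relaxes is solvable in polynomial time.
\end{abstract}

\section{Introduction}
High dimensional data often lie near one or several subspaces, apart from some corrupted samples. Robust Principal Component Analysis (R-PCA) \citep{Candes,Xu} and Robust Low Rank Representation (R-LRR) \citep{Wei,Favaro} recover this structure by balancing a rank term against a noise term. \citet{Zhang} proved that R-LRR and Robust Latent LRR (R-LatLRR), with either ranks or nuclear norms, are equivalent to R-PCA with a rank penalty, whatever the noise term is. They therefore recommended solving R-PCA first and expressing the other solutions by its solution, an approach they named REDU-EXPR. Their recovery guarantees for sparse noise rest on assumptions such as incoherence.

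We ask how far such guarantees can be extended to arbitrary data, by any algorithm. Hardness at one exact value of $\lambda$ would be a weak answer, because a user rarely knows $\lambda$ beyond its order of magnitude. So we let the algorithm compete with the optimum at an inflated parameter $b\lambda$, and we ask how large $b$ has to be.

\subsection{Our Contributions}
We answer this question for the column-wise penalties $\sum_j\|E_{:j}\|_2^p$.
\begin{itemize}
\item We prove a lower bound on $b$, assuming only P $\ne$ NP. For the $\ell_{2,1}$ penalty, accuracy $1+\eps$ requires $b=\Omega(\sqrt{\log(1/\eps)})$. For $p<1$ it requires $b=\Omega(\eps^{p-1})$.
\item We give algorithms that match the lower bound up to a constant factor for every $p\in(0,2)$, including the transition around $p=1$. With no inflation at all, they solve the relaxed R-LRR within a factor $1.126$.
\end{itemize}
Section~\ref{sec:related} recalls the models and earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:app} draws consequences for the relaxed R-LRR and for REDU-EXPR.

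\section{Related Work}\label{sec:related}

\subsection{Notations and Naming Conventions}
Table~\ref{tab:notation} lists our notations. The exponent $p\in(0,2)$ is a fixed rational number, and the inputs $X$ and $\lambda>0$ are rational. Following \citet{Zhang}, a model is \emph{original} if it uses ranks and \emph{relaxed} if it uses nuclear norms.

\begin{table}[h]
\centering
\caption{Notations.}\label{tab:notation}
\begin{tabular}{c|l}
\hline
Notation & Meaning\\
\hline
$X$, $x_j$ & The $m\times n$ data matrix and its $j$th column.\\
$\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ & Euclidean, nuclear, and Frobenius norms.\\
$M^\dag$, $\preceq$ & Pseudo-inverse; semi-definite order on symmetric matrices.\\
$f_p(E)$ & $\sum_j\|E_{:j}\|^p$, so that $f_1$ is the $\ell_{2,1}$ norm.\\
$\log$, $t_+$ & Natural logarithm; $\max\{t,0\}$.\\
$\gamma$ & $p/(2-p)$.\\
\hline
\end{tabular}
\end{table}

\subsection{Five Equivalent Models}
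Write $A=X-E$. The original R-PCA, the relaxed R-LRR, and the relaxed R-LatLRR are
\begin{align}
&\min_{E}\ \rank(A)+\lambda f_p(E),\label{eq:rpca}\\
&\min_{Z,E}\ \|Z\|_*+\lambda f_p(E),\quad\mbox{s.t.}\quad A=AZ,\label{eq:rlrr}\\
&\min_{Z,L,E}\ \|Z\|_*+\|L\|_*+\lambda f_p(E),\quad\mbox{s.t.}\quad A=AZ+LA.\label{eq:rlat}
\end{align}
Replacing nuclear norms by ranks gives the original R-LRR and R-LatLRR. For a subspace $U\subseteq\mathbb R^m$ put
\[
\err(U)=\sum_j\dist(x_j,U)^p,\qquad \F_\lambda(U)=\dim U+\lambda\err(U),\qquad \OPT(\lambda)=\min_U\F_\lambda(U).
\]
We use the equivalence of \citet{Zhang} in a form that covers approximate solutions.

\begin{proposition}\label{prop:equiv}
In each of the five models, a feasible point has objective value at least $\F_\lambda(\mathrm{Range}(A))$. Conversely, each subspace $U$ gives, in closed form, a feasible point of value at most $\F_\lambda(U)$.
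\end{proposition}
\begin{proof}
We have $\|E_{:j}\|\ge\dist(x_j,\mathrm{Range}(A))$. If $A=AZ+LA$, then $\rank A\le\rank Z+\rank L$ and $\rank A=\tr(A^\dag AZ)+\tr(AA^\dag L)\le\|Z\|_*+\|L\|_*$. For the converse, project the columns of $X$ onto $U$ to get $A$, and take $Z=A^\dag A$, $L=0$.
\end{proof}
So it suffices to study $\F_\lambda$.

\subsection{Complexity of Robust Subspace Recovery}\label{sec:complexity}
Both endpoints of our range are easy. The case $p=2$ is solved by an SVD \citep{Favaro}. The case $p=0$, i.e., the $\ell_{2,0}$ penalty, asks for a set $S$ of columns minimizing $\rank(X_S)+\lambda(n-|S|)$. This is a classical submodular minimization problem, solvable in polynomial time \citep{Cunningham}. \citet{HM} used it for subspace recovery. They also showed that, at a prescribed dimension, the problem is hard under the Small Set Expansion hypothesis.

For $0<p<2$, the closest hardness results that we know also prescribe the dimension. \citet{CW} proved that minimizing $\err(U)$ within $1+1/\mathrm{poly}(m)$ is NP-hard for $1\le p<2$. \citet{Ban} excluded constant factors for $\ell_p$ approximation of rank $m-1$, $1<p<2$, under Small Set Expansion. Recently \citet{Bhattiprolu} proved almost polynomial hardness for the $\ell_2/\ell_1$ distortion of a subspace, and hence for hyperplane fitting with $p=1$, unless NP has randomized quasi-polynomial time algorithms. These results give no constant gap for $\F_\lambda$. For example, a hyperplane costs at least $m-1$ and the whole space costs $m$. As $p=0$ shows, the penalized problem can be easy while the constrained one is hard.

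\subsection{Other Tools}
Comparing with the optimum at $b\lambda$ is modeled on the bifactor analysis of facility location \citep{JMS}. Our algorithm for $p\le1$ combines the reweighting of REAPER \citep{Lerman} with that of Lewis weights \citep{CP}. The analysis for $p>1$ adapts the splitting argument of Marcinkiewicz interpolation.

The lower bound uses biased long codes \citep{DS} and decoding by influences \citep{KKMO}. Lemma~\ref{lem:moment} is an instance of the known principle that functions with small influences are hypercontractive with constants independent of the bias \citep{MOO,KLLM}. Lemma~\ref{lem:tree}(b) is a discrete eigenvalue count in the spirit of \citet{Cwikel}. We prove both lemmas below, relying on the following two results.

A \emph{2-to-1 game} is a bipartite multigraph in which each edge $e=(u,v)$ carries a map $\pi_e:\Sigma\to\Sigma'$ whose fibers have at most two elements. Left vertices $u$ take labels in $\Sigma$ and right vertices $v$ take labels in $\Sigma'$. An edge is satisfied if $\pi_e$ sends the label of $u$ to that of $v$. The \emph{value} is the largest fraction of edges satisfied by one labeling.

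\begin{proposition}[\citealp{KMS17,DKKMSa,DKKMSb,KMS23}]\label{prop:games}
For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$, with alphabet sizes bounded in terms of $\zeta$.
\end{proposition}
See \citet[Theorem 2.1]{KM} for this unweighted form.

A random set $S$ is \emph{$\rho$-biased} if it contains each element independently with probability $\rho\le1/2$. Put $\chi_i(S)=(\mathbf 1[i\in S]-\rho)/\sqrt{\rho(1-\rho)}$. The products $\chi_A=\prod_{i\in A}\chi_i$ are an orthonormal basis. We write $P=\sum_A\widehat P(A)\chi_A$, $\Inf_i(P)=\sum_{A\ni i}\widehat P(A)^2$, and $\|P\|_q=(\E|P|^q)^{1/q}$.

\begin{proposition}[{\citealp[Chapters 9 and 10]{OD}}]\label{prop:hyper}
Let $q\ge2$. If $\rho=1/2$, then $\|P\|_q^2\le\sum_A(q-1)^{|A|}\widehat P(A)^2$. For any $\rho\le1/2$, if $P$ has degree at most $D$, then $\|P\|_q\le(q/\rho)^{D/2}\|P\|_2$.
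\end{proposition}

\section{Main Results -- How Much the Parameter Must Be Inflated}\label{sec:main}
For $0<\eps\le1/3$ and $b\ge1$, call $U$ an \emph{$(\eps,b)$-solution} if
\[
\F_\lambda(U)\le(1+\eps)\OPT(b\lambda).
\]
With the convention $1/0=\infty$, define
\[
N(\eps)=\min\Big\{\log\frac1\eps,\ \frac1{|1-p|}\Big\},\qquad B_p(\eps)=\eps^{-(1-p)_+}\sqrt{N(\eps)}.
\]
By Proposition~\ref{prop:equiv}, the next two theorems apply to all five models. We have not optimized the numerical constants.

\begin{theorem}[Hardness below the threshold]\label{thm:lower}
Fix $p\in(0,2)$, $\eps\in(0,1/3]$, and $1\le b\le10^{-8}\,p\,B_p(\eps)$. Given $(X,\lambda,\tau)$, it is NP-hard to distinguish $\OPT(b\lambda)\le\tau$ from $\OPT(\lambda)>(1+\eps)\tau$. Hence computing an $(\eps,b)$-solution is NP-hard.
\end{theorem}

\begin{theorem}[Algorithms above the threshold]\label{thm:upper}
Fix $p\in(0,2)$. For $\eps\in(0,1/3]$ and $b\ge42\,B_p(\eps)/(2-p)$, an $(\eps,b)$-solution can be computed deterministically in time polynomial in the input size and $1/\eps$.
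\end{theorem}

\begin{remark}
We describe the algorithms with exact eigendecompositions and real powers, as is customary. Their analysis allows additive errors, and their weights stay between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so we do not track round-off.
\end{remark}

Let $\mathcal R_p(b)$ be the infimum of the numbers $a\ge1$ for which some polynomial time algorithm always achieves $\F_\lambda(U)\le a\OPT(b\lambda)$. Inverting $B_p$ gives the following trichotomy.

\begin{corollary}\label{cor:tri}
Assume P $\ne$ NP.
\begin{enumerate}
\item If $0<p<1$, then $\mathcal R_p(b)=1+\Theta_p(b^{-1/(1-p)})$ as $b\to\infty$.
\item If $p=1$, then $\mathcal R_p(b)=1+e^{-\Theta(b^2)}$ as $b\to\infty$.
\item If $1<p<2$, then $\mathcal R_p(b)=1$ for all $b$ above a finite threshold. This threshold is $\Theta(1/\sqrt{p-1})$ as $p\downarrow1$.
\end{enumerate}
\end{corollary}

\section{Proofs of Main Results}\label{sec:proofs}
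We will use the elementary bounds
\begin{equation}\label{eq:N}
N(\eps)\ge1,\qquad N(\eps)^{|1-p|}\le e^{1/e}<2.
\end{equation}

The lower bound is built from many copies of a $d$ dimensional gadget, with $d\approx1/\eps$. A good labeling of a game lets us remove one dimension from most copies, at a noise cost of only about $1/B_p(\eps)$ per copy. If there is no good labeling, Lemma~\ref{lem:moment} shows that the residuals cannot be concentrated within a typical copy. Lemma~\ref{lem:tree} then shows that removed dimensions have a constant noise cost on average.

In Sections~\ref{sec:tree}--\ref{sec:hard} we assume $p\le8/7$, so $\gamma\le4/3$. We set $r=\lceil2/\gamma\rceil$, so $2\le r\le4/p$, and let $d=2^\ell\ge12r$.

\subsection{A Tree Gadget}\label{sec:tree}
Take the complete binary tree with leaves $a\in[d]=\{1,\dots,d\}$, with one coordinate vector for each node. Let $a(k)$ be the ancestor of $a$ at height $k$, where $a(0)=a$. Define
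\[
\omega_k=2^{\lfloor k(1/p-1)\rfloor},\qquad \nu_a=\sum_{k=0}^{\ell}\omega_k e_{a(k)},\qquad \Omega=\|\nu_a\|^2=\sum_{k=0}^\ell\omega_k^2.
\]
Let $H_0$ be the span of the $\nu_a$, and let $\xi_a$ be the orthogonal projection of $e_a$ onto $H_0$. Then $\xi_a$ is rational, $\|\xi_a\|\le1$, and $\langle\xi_a,\nu_{a'}\rangle=\mathbf 1[a=a']$. In particular $\dim H_0=d$.

\begin{lemma}\label{lem:tree}
(a) $\Omega^{p/2}\ge B_p(1/d)/16$.

(b) For every operator $0\preceq Q\preceq I$ on $H_0$ and all $g_1,\dots,g_d>0$,
\[
\tr Q\le\sum_a\frac{\xi_a^TQ\xi_a}{g_a}+54\,d\Big(\frac1d\sum_ag_a^2\Big)^{\gamma/2}.
\]
\end{lemma}
\begin{proof}
(a) Let $N=N(1/d)\le\ell$. Consider the heights $k\ge\ell-N$ if $p\le1$, and the heights $k\le N$ if $p>1$. There are at least $N$ of them. Since $N|1-p|\le1$, each has $\omega_k^2\ge4^{-1-1/p}d^{2(1-p)_+/p}$. So $\Omega^{p/2}\ge2^{-p-1}d^{(1-p)_+}N^{p/2}$, and \eqref{eq:N} gives the claim.

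(b) Let $G=\sum_ag_a\nu_a\nu_a^T$, and let $n_+$ be the number of its eigenvalues above $1$. On $H_0$ we have $G^{-1}=\sum_a\xi_a\xi_a^T/g_a$ and $\tr(Q(I-G^{-1}))\le n_+$. Put $z=(49d^{-1}\sum_ag_a^2)^{\gamma/2}$. As $4\cdot7^{4/3}<54$, it suffices to prove $n_+\le4dz$.

Let $\nu_a^{(k)}$ and $G_k$ be the restrictions of $\nu_a$ and $G$ to the nodes of height at most $k$. This deletes $d2^{-k}-1$ coordinates. For fixed $a$,
\[
\langle\nu_a^{(k)},\nu_{a'}^{(k)}\rangle=\sum_{i\le k}\omega_i^2\,\mathbf 1[a'(i)=a(i)].
\]
As a vector indexed by $a'$, this has Euclidean norm at most
\[
\sum_{i\le k}\omega_i^22^{i/2}\le\sum_{i\le k}2^{i(1/\gamma-1/2)}\le7\cdot2^{k(1/\gamma-1/2)},
\]
because $1/\gamma-1/2\ge1/4$. Using $2g_ag_{a'}\le g_a^2+g_{a'}^2$, we get
\[
\|G_k\|_F^2=\sum_{a,a'}g_ag_{a'}\langle\nu_a^{(k)},\nu_{a'}^{(k)}\rangle^2\le d2^{-k}(2^kz)^{2/\gamma}.
\]
By eigenvalue interlacing,
\[
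n_+\le d2^{-k}-1+d2^{-k}(2^kz)^{2/\gamma}\qquad(0\le k\le\ell).
\]
If $z\ge1$, then $n_+\le d\le dz$. Otherwise take the largest $k\le\ell$ with $2^kz<1$. If $k=\ell$, then $n_+=0$. If $k<\ell$, then $2^{-k}\le2z$ and $n_+\le4dz$.
\end{proof}

\subsection{A Moment Inequality for Games of Small Value}
Let $\rho=1/d$ and $\rho'=6r/d\le1/2$. Given a 2-to-1 game, choose a uniform edge $e=(u,v)$ and an independent $\rho$-biased set $S\subseteq\Sigma$. Then generate $T\subseteq\Sigma'$ as follows. The set $T$ contains $\pi_e(S)$, and each other $j$ is independently \emph{omitted} with probability $(1-\rho')/(1-\rho)^{|\pi_e^{-1}(j)|}\le1$. Since the fibers are disjoint, $T$ is $\rho'$-biased conditionally on $e$.

\begin{lemma}\label{lem:moment}
For every $\delta>0$ there is $\zeta_0>0$, depending only on $r,d,\delta$, with the following property. Suppose that the game has value at most $\zeta_0$. For any functions $\phi_v:2^{\Sigma'}\to[0,1]$, the functions $\Phi_u(S)=\E[\phi_v(T)\mid u,S]$ satisfy
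\[
\E_u\|\Phi_u\|_{2r}^2\le2\,\E\,\phi_v(T)^2+\delta.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Fourier coefficients.} Let $\chi$ and $\chi'$ denote the $\rho$-biased and $\rho'$-biased bases. Put $s=\sqrt{\rho/(1-\rho)}$ and $s'=\sqrt{\rho'/(1-\rho')}$. Then $2rs^2\le1$ and $6rs^2\le s'^2$. From $\mathbf 1[i\notin S]=(1-\rho)(1-s\chi_i)$ and the analogous identity for $T$,
\[
\psi_j:=\E[\chi'_j(T)\mid e,S]=\frac1{s'}\Big(1-\prod_{i\in\pi_e^{-1}(j)}(1-s\chi_i)\Big).
\]
Define the convex functional $W(P)=\sum_A(2r)^{|A|}\widehat P(A)^2$. Then
\[
W(\psi_j)\le\frac{(1+2rs^2)^2-1}{s'^2}\le1.
\]
For $A'\subseteq\Sigma'$, the product $\psi_{A'}=\prod_{j\in A'}\psi_j$ involves only characters $\chi_A$ with $\pi_e(A)=A'$, and its factors depend on disjoint variables. Hence $W(\psi_{A'})\le1$ and $\|\psi_{A'}\|_2^2\le(2r)^{-|A'|}$. By conditional independence,
\[
\Phi_e:=\E[\phi_v(T)\mid e,S]=\sum_{A'}\widehat\phi_v(A')\psi_{A'}.
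\]
Therefore $W(\Phi_e)\le\|\phi_v\|_2^2$ and $\Inf_i(\Phi_e)\le I_v(\pi_e(i))$, where
\[
I_v(j)=\sum_{A'\ni j}(2r)^{-|A'|}\widehat\phi_v(A')^2,\qquad\sum_jI_v(j)\le1.
\]
As $\Phi_u$ is the average of $\Phi_e$ over the edges at $u$, convexity gives
\begin{equation}\label{eq:W}
W(\Phi_u)\le\E[\|\phi_v\|_2^2\mid u]\le1,\qquad \Inf_i(\Phi_u)\le\E[I_v(\pi_e(i))\mid u].
\end{equation}

\emph{Step 2: Decoding.} Let $\kappa_u=\max_i\Inf_i(\Phi_u)$. Give $u$ a label attaining this maximum, and give $v$ a random label equal to $j$ with probability at least $I_v(j)$. By \eqref{eq:W}, the expected fraction of satisfied edges is at least $\E\kappa_u$. So $\E\kappa_u\le\zeta_0$.

\emph{Step 3: Moments.} Fix $u$, and let $P$ be the part of $\Phi_u$ of degree at most $D$. By \eqref{eq:W}, $\|\Phi_u-P\|_2^2\le(2r)^{-D}$. Since $0\le\Phi_u\le|P|+\min\{1,|\Phi_u-P|\}$,
\begin{equation}\label{eq:trunc}
\|\Phi_u\|_{2r}^2\le2\|P\|_{2r}^2+2(2r)^{-D/r}.
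\end{equation}
Let $P^+=\sum_A|\widehat P(A)|\chi_A$ and $P_i^+=\sum_{A\ni i}|\widehat P(A)|\chi_A$. All moments of $\chi_i$ are non-negative because $\rho\le1/2$. So $\E P^{2r}\le\E(P^+)^{2r}$, and the latter expands into non-negative terms indexed by tuples $(A_1,\dots,A_{2r})$.

A term vanishes if some $i$ lies in exactly one of the sets. If each $i$ lies in zero or two sets, the term is the same as for bias $1/2$. By the first part of Proposition~\ref{prop:hyper}, these terms sum to at most $W(P)^r$. In every other term some $i$ lies in at least three sets. By H\"older's inequality and the second part of Proposition~\ref{prop:hyper}, those terms sum to at most
\[
\binom{2r}3\sum_i\E\big[(P_i^+)^3(P^+)^{2r-3}\big]\le\Gamma\sum_i\Inf_i(P)^{3/2}\le\Gamma\sqrt{\kappa_u},\qquad\Gamma=(2r)^3(2rd)^{rD}.
\]
Here we used $\|P^+\|_2\le1$ and $\sum_i\Inf_i(P)\le W(P)\le1$. Thus $\|P\|_{2r}^2\le W(\Phi_u)+\Gamma^{1/r}\kappa_u^{1/(2r)}$. Combining this with \eqref{eq:W}, \eqref{eq:trunc}, and Jensen's inequality,
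\[
\E_u\|\Phi_u\|_{2r}^2\le2\,\E\,\phi_v(T)^2+2\Gamma^{1/r}\zeta_0^{1/(2r)}+2(2r)^{-D/r}.
\]
Choose $D$ large and then $\zeta_0$ small. Neither choice depends on the alphabets.
\end{proof}

\subsection{Hardness below the Threshold}\label{sec:hard}
We now combine the two lemmas.

\begin{proof}\textbf{(Theorem \ref{thm:lower})}
\emph{Parameters.} The hypothesis gives $pB_p(\eps)\ge10^8$. This forces $p\le8/7$, since otherwise $B_p(\eps)\le\sqrt7$. It also forces $\eps\le2\cdot10^{-8}p$, since $B_p(\eps)\le2/\eps$. Let $d$ be the largest power of two not exceeding $1/(8\eps)$. Then $d>1/(16\eps)\ge12r$ and $B_p(1/d)\ge B_p(\eps)/32$. By Lemma~\ref{lem:tree}(a) and $r\le4/p$,
\begin{equation}\label{eq:b}
\frac{\Omega^{p/2}}{40000\,r}\ge\frac{pB_p(\eps)}{16\cdot32\cdot160000}\ge b.
\end{equation}
Take $\zeta_0$ from Lemma~\ref{lem:moment} with $\delta=1/(432d)$. We reduce from Proposition~\ref{prop:games} with $\zeta=\min\{\zeta_0,d^{-2/p}\}$.

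\emph{Construction.} A \emph{block} $\beta$ consists of an edge of the game and $d$ strings $z_1,\dots,z_d\in[d]^\Sigma$. Its vertex $u$ is the left end of that edge, and its sets are $S_a=\{i:z_a(i)=1\}$. In a uniform block, the sets $S_a$ are $\rho$-biased and independent of each other and of $u$. Let $J$ be the number of blocks, and let $H$ be the orthogonal sum of $J$ copies of $H_0$. A \emph{slot} is a pair $\alpha=(\beta,a)$. We write $\nu_\alpha,\xi_\alpha$ for the vectors $\nu_a,\xi_a$ in the copy $\beta$.

A \emph{group} is a pair $w=(v,T)$. We put a joint distribution on slots and groups. Choose a uniform slot $(\beta,a)$, choose a fresh uniform edge $e=(u,v)$ at the vertex of $\beta$, and generate $T$ from $e$ and $S_a$. Then $(e,S_a,T)$ has the distribution used in Lemma~\ref{lem:moment}.

Let $c_{w\alpha}$ be $\Pr(w)^{1/p}\Pr(\alpha\mid w)^{1/2}$ rounded down to an integer power of two, with zero left as zero. Let $\mathcal S\subseteq\{\pm1\}^{Jd}$ be a 4-wise independent multiset of sign vectors of polynomial size \citep{ABI}. The columns of $X$ are
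\[
x_{w,\vartheta}=\sum_\alpha\vartheta_\alpha c_{w\alpha}\xi_\alpha\qquad(w\mbox{ a group},\ \vartheta\in\mathcal S).
\]
Set $\lambda=1308Jd/|\mathcal S|$ and $\tau=Jd-J/4$. As $d$ and the alphabet sizes are bounded by constants, this rational instance is computable in polynomial time.

\emph{The objective.} All columns lie in $H$. Projecting a subspace into $H$ increases neither its dimension nor its distance to a column. So we consider only $U\subseteq H$. Let $Q$ be the orthogonal projector onto $H\cap U^\perp$. Then $\dim U=Jd-\tr Q$. Define
\[
h(\alpha)=\|Q\xi_\alpha\|^2\in[0,1],\qquad t(w)=\sqrt{\E[h(\alpha)\mid w]}.
\]
Fix $w$ and let $Y=\|Qx_{w,\vartheta}\|$ with $\vartheta$ uniform in $\mathcal S$. By 4-wise independence, $\E Y^2=\sum_\alpha c_{w\alpha}^2h(\alpha)$ and $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives $\frac13(\E Y^2)^{p/2}\le\E Y^p\le(\E Y^2)^{p/2}$. Hence $\frac1{12}\Pr(w)t(w)^p\le\E Y^p\le\Pr(w)t(w)^p$. Summing over $w$,
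\begin{equation}\label{eq:obj}
109\,Jd\;\E\,t^p\le\lambda\err(U)\le1308\,Jd\;\E\,t^p.
\end{equation}

\emph{Games of value at least $1-\zeta$.} Fix an optimal labeling. In every block in which some $S_a$ contains the label of $u$, mark the first such slot. This happens in a fraction $1-(1-1/d)^d\ge1/2$ of the blocks. Let $Q$ project onto the span of the marked $\nu_\alpha$. Then $\tr Q\ge J/2$, and $h$ equals $1/\Omega$ on marked slots and $0$ elsewhere. So $\Omega t(w)^2=\Pr(\alpha\mbox{ is marked}\mid w)$.

Let $\mathcal A$ be the event that $T$ contains the label of $v$. It depends only on $w$ and has probability $6r/d$. If $\alpha$ is marked and $e$ is satisfied, then $\mathcal A$ holds. Therefore $\E[\Omega t^2\mathbf 1_{\mathcal A^c}]\le\zeta$, and by Jensen's inequality
\[
\Omega^{p/2}\,\E\,t^p\le6r/d+\zeta^{p/2}\le7r/d.
\]
By \eqref{eq:obj} and \eqref{eq:b},
\[
\OPT(b\lambda)\le Jd-J/2+9156\,brJ/\Omega^{p/2}\le\tau.
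\]

\emph{Games of value at most $\zeta$.} Let $U\subseteq H$ be arbitrary. For $0<t_0<1$ put
\[
\tilde t=\max\{t,t_0\},\qquad\phi_v(T)=\tilde t(v,T)^{p/2},\qquad g(\alpha)=1/\E[\tilde t^{\,p-2}\mid\alpha].
\]
Conditioning first on $\alpha$ and then on $w$ gives
\[
\E[h/g]=\E[h\,\tilde t^{\,p-2}]=\E[t^2\,\tilde t^{\,p-2}]\le\E\,t^p.
\]
Since $\tilde t^{\,p-2}=\phi_v^{-2/\gamma}$, Jensen's inequality gives $g(\beta,a)\le\Phi_u(S_a)^{2/\gamma}$. As $4/\gamma\le2r$,
\[
\E_\beta\Big(\frac1d\sum_ag(\beta,a)^2\Big)^{\gamma/2}
\le\E_\beta\Big(\frac1d\sum_a\Phi_u(S_a)^{2r}\Big)^{1/r}
\le\E_u\|\Phi_u\|_{2r}^2\le2\,\E\,\tilde t^{\,p}+\delta.
\]
The second step is Jensen's inequality given $u$, and the last is Lemma~\ref{lem:moment}. Apply Lemma~\ref{lem:tree}(b) to each diagonal block of $Q$, sum over the blocks, and let $t_0\to0$. We obtain
\[
\tr Q\le Jd\,(109\,\E\,t^p+54\delta)\le\lambda\err(U)+J/8.
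\]
Hence $\OPT(\lambda)\ge Jd-J/8>(1+\frac1{8d})\tau\ge(1+\eps)\tau$.
\end{proof}

\subsection{Algorithms above the Threshold}
Now let $p\in(0,2)$ be arbitrary. Discard zero columns, and fix $\eta\in(0,1/3]$ and $\delta\in(0,1)$. In this subsection, polynomial time means polynomial in the input size, $1/\eta$, and $1/\delta$.

Both algorithms compute a matrix $0\preceq R\preceq I$ and \emph{round} it as follows. Let $P_\theta$ be the spectral projector of $R$ for the eigenvalues at least $\theta$. Among the at most $m+1$ subspaces $\ker P_\theta$, $\theta\in[\eta,1]$, return the subspace $\widehat U$ with the least $\F_\lambda$.

\begin{lemma}\label{lem:round}
Let $r_i$ be the eigenvalues of $R$, and let $g_j(\theta)=\|P_\theta x_j\|$. Then
\begin{equation}\label{eq:round}
(1-\eta)\F_\lambda(\widehat U)\le\sum_i(1-\max\{r_i,\eta\})+\lambda\sum_j\int_\eta^1g_j^p\,d\theta.
\end{equation}
Moreover,
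\begin{equation}\label{eq:K}
\int_\eta^1g_j^p\,d\theta\le K\|Rx_j\|^p
\end{equation}
holds with $K=(\int_\eta^1\theta^{-\gamma}d\theta)^{1-p/2}$. For $p=1$ it also holds with $K=(\frac14+\frac12\log\frac1{2\eta})^{1/2}$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:round} equals $\int_\eta^1\F_\lambda(\ker P_\theta)\,d\theta$. By the spectral theorem, $\int_0^12\theta g_j^2\,d\theta=\|Rx_j\|^2$, so H\"older's inequality gives the first value of $K$. Since $g_j$ is non-increasing,
\[
\int_\eta^{2\eta}\Big(1-\frac\theta{2\eta}\Big)g_j\,d\theta\le\frac\eta4g_j(\eta)\le\int_0^\eta\frac\theta{2\eta}g_j\,d\theta.
\]
Thus $\int_\eta^1g_j\,d\theta\le\int_0^1\min\{\theta/(2\eta),1\}g_j\,d\theta$, and Cauchy--Schwarz gives the second value.
\end{proof}

For $p\le1$ we obtain $R$ by reweighted least squares.

\begin{lemma}\label{lem:irls}
Let $p\le1$, and let $K$ be as in Lemma~\ref{lem:round}. In polynomial time one can find $\widehat U$ with $(1-\eta)\F_\lambda(\widehat U)\le\OPT(K\eta^{p-1}\lambda)+\delta$.
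\end{lemma}
\begin{proof}
Put $\lambda'=K\lambda$ and
\[
q(\sigma)=\begin{cases}1,&0\le\sigma\le1,\\1/\sigma,&1\le\sigma\le1/\eta,\\\sqrt{\eta/\sigma},&\sigma\ge1/\eta.\end{cases}
\]
Checking the three ranges gives
\begin{equation}\label{eq:id}
1-\max\{q,\eta\}+\sigma q^2=\min\{1,\sigma\}=\sigma q\min\{1,q/\eta\}.
\end{equation}
Start from the weights $w_j=\lambda'^{1/\gamma}$. In each iteration compute
\[
M=\lambda'\sum_jw_jx_jx_j^T,\quad R=q(M),\quad y_j=\|Rx_j\|,\quad s_j=w_jy_j^{2-p},\quad\Delta=\lambda'\sum_j|s_j-1|y_j^p.
\]
If $\Delta\le\eta\delta/2$, round $R$ and stop. Otherwise replace each $w_j$ by $y_j^{p-2}$.

\emph{Termination.} Let $\varphi(\sigma)=\int_0^\sigma q^2$ and $\Psi(w)=\tr\varphi(M)+(\lambda'/\gamma)\sum_jw_j^{-\gamma}\ge0$. The initial value of $\Psi$ is polynomially bounded, since $\varphi(\sigma)\le1+(\log\sigma)_+$. As $\varphi$ is concave, $\tr\varphi(M')\le\tr\varphi(M)+\tr(R^2(M'-M))$ for all $M'\succeq0$. So an update decreases $\Psi$ by at least
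\[
\lambda'\sum_jy_j^p\Big(s_j-1+\frac{s_j^{-\gamma}-1}\gamma\Big)\ge\lambda'\sum_jy_j^p(s_j-1-\log s_j)\ge\lambda'\sum_jy_j^p(\sqrt{s_j}-1)^2=:V.
\]
We have $\lambda'\sum_js_jy_j^p=\tr(MR^2)\le m$ and $(\sqrt s+1)^2\le8s+2(\sqrt s-1)^2$. By Cauchy--Schwarz, $\Delta^2\le V(8m+2V)$. Hence every update decreases $\Psi$ by at least $\eta^2\delta^2/(40m)$, and the number of iterations is polynomial.

\emph{Cost of the output.} Let $C=\min\{1,M\}$, defined spectrally. By Lemma~\ref{lem:round} and the first identity in \eqref{eq:id},
\begin{equation}\label{eq:up}
(1-\eta)\F_\lambda(\widehat U)\le\sum_i(1-\max\{r_i,\eta\})+\tr(MR^2)+\Delta=\tr C+\Delta.
\end{equation}

\emph{Cost of any subspace $U$.} Let $D=\min\{1,R/\eta\}$, so that $C=DMR$ by \eqref{eq:id}. Let $\Pi$ project onto $(DU)^\perp$, and put $z_j=\|\Pi Dx_j\|=\dist(Dx_j,DU)$. Then $z_j\le\dist(x_j,U)$ and $z_j\le y_j/\eta$. Since $p\le1$, these give $y_j^{p-1}z_j\le\eta^{p-1}\dist(x_j,U)^p$. As $0\preceq C\preceq I$,
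\begin{align*}
\tr C-\dim U&\le\tr(\Pi DMR)=\lambda'\sum_jw_j\langle Rx_j,\Pi Dx_j\rangle\\
&\le\lambda'\sum_js_jy_j^{p-1}z_j\le\lambda'\eta^{p-1}\err(U)+\Delta/\eta.
\end{align*}
Together with \eqref{eq:up} and $\Delta\le\eta\delta/2$, this proves the lemma.
\end{proof}

For $p>1$ we use a semi-definite program that records a distribution of residual sizes for each column.

\begin{lemma}\label{lem:sdp}
Let $1<p<2$ and $K'=6\sqrt{N(\eta)}/(2-p)$. In polynomial time one can find $\widehat U$ with $(1-\eta)\F_\lambda(\widehat U)\le\OPT(4K'\lambda)+\delta$.
\end{lemma}
\begin{proof}
Take polynomially many consecutive powers of two $t_1<t_2<\cdots$, such that $K'\lambda nt_1^p\le\delta/2$ and the last is at least $\max_j\|x_j\|$. Consider
\begin{align*}
\min\quad&\tr(I-R)+K'\lambda\sum_{j,k}\pi_{jk}t_k^p,\\
\mbox{s.t.}\quad&\sum_kR_{jk}=R,\quad\sum_k\pi_{jk}=1,\quad0\preceq R_{jk}\preceq\pi_{jk}I,\quad x_j^TR_{jk}x_j\le\pi_{jk}t_k^2.
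\end{align*}
The feasible set is bounded. It has an explicit strictly feasible point, with $\pi_{jk}$ uniform and all $R_{jk}$ equal to a small multiple of $I$. So a feasible point within $\delta/2$ of the optimum can be found in polynomial time. We round its matrix $R$.

Given $U$, let $R$ project onto $U^\perp$, and for each $j$ put all the mass on the first $t_k\ge\dist(x_j,U)$. This shows that the optimum is at most $\OPT(4K'\lambda)+\delta/2$. By \eqref{eq:round}, it remains to prove, for every feasible point and each column (we drop $j$), that
\begin{equation}\label{eq:goal}
\int_\eta^1g^p\,d\theta\le K'\sum_k\pi_kt_k^p.
\end{equation}
Note that $\|R_kx\|^2\le\pi_kx^TR_kx\le\pi_k^2t_k^2$.

Suppose first that $\log(1/\eta)\le1/(p-1)$. Then \eqref{eq:K} holds with
\[
K\le\eta^{1-p}\log(1/\eta)^{1-p/2}\le e\sqrt{N(\eta)}.
\]
Also $\|Rx\|^p\le(\sum_k\pi_kt_k)^p\le\sum_k\pi_kt_k^p$. So \eqref{eq:goal} follows.

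Now suppose that $N(\eta)=1/(p-1)$. The function $\mu(s)=\sum_k\pi_k\min\{t_k/s,t_k^2/s^2\}$ is a decreasing bijection of $(0,\infty)$. Its inverse $s(u)$ satisfies
\begin{equation}\label{eq:layer}
\int_0^\infty s(u)^p\,du=\int_0^\infty ps^{p-1}\mu(s)\,ds=\frac p{(p-1)(2-p)}\sum_k\pi_kt_k^p.
\end{equation}
Fix $u>0$ and $s=s(u)$. Let $R'=\sum_{t_k\le s}R_k$, $x'=R^\dag R'x$, and $x''=R^\dag(R-R')x$. For $\theta>0$ we have $P_\theta x=P_\theta x'+P_\theta x''$. Since $0\preceq R'\preceq R$,
\begin{align*}
\int_0^\infty\|P_\theta x'\|^2d\theta&=x^TR'R^\dag R'x\le x^TR'x\le\sum_{t_k\le s}\pi_kt_k^2\le s^2u,\\
\int_0^\infty2\theta\|P_\theta x''\|^2d\theta&=\|(R-R')x\|^2\le\Big(\sum_{t_k>s}\pi_kt_k\Big)^2\le s^2u^2.
\end{align*}
Therefore $\int_0^u\theta g^2\,d\theta\le3s^2u^2$. With $\beta=2-2/p$, H\"older's inequality yields
\[
\int_0^u\theta^\beta g^p\,d\theta\le\Big(\int_0^u\theta g^2d\theta\Big)^{p/2}\Big(\int_0^u\theta^{\beta-1}d\theta\Big)^{1-p/2}\le3\beta^{p/2-1}s(u)^pu^{1+\beta}.
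\]
Multiply by $\beta u^{-1-\beta}$ and integrate over $u>0$. By Fubini's theorem and \eqref{eq:layer},
\[
\int_0^\infty g^p\,d\theta\le\frac{6\beta^{p/2-1}}{2-p}\sum_k\pi_kt_k^p.
\]
Finally $\beta^{p/2-1}\le(p-1)^{p/2-1}\le(p-1)^{-1/2}$, which gives \eqref{eq:goal}.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:upper})}
Take $\eta=\delta=\eps/4$, so that $N(\eta)\le3N(\eps)$. If $p\le1$, then $\int_\eta^1\theta^{-\gamma}d\theta\le N(\eta)$. By \eqref{eq:N}, $K\le2\sqrt{N(\eta)}$ and $K\eta^{p-1}\le14B_p(\eps)\le b$. If $p>1$, then $4K'\le42B_p(\eps)/(2-p)\le b$. So Lemma~\ref{lem:irls} or Lemma~\ref{lem:sdp} gives
\[
(1-\eps/4)\F_\lambda(\widehat U)\le\OPT(b\lambda)+\eps/4.
\]
Return the better of $\widehat U$ and $\{0\}$. If $\OPT(b\lambda)\ge1$, then $\widehat U$ is an $(\eps,b)$-solution. Otherwise $\OPT(b\lambda)$ is attained by $\{0\}$, and $\F_\lambda(\{0\})\le\OPT(b\lambda)$.
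\end{proof}

\section{Applications of the Theoretical Analysis}\label{sec:app}

\subsection{Relaxing R-LRR Makes It Harder}
The case $p=1$ of \eqref{eq:rlrr} is the relaxed R-LRR of \citet{Wei}, and it is the model used in the experiments of \citet{Zhang}. For it we have explicit bounds at every $b$.

\begin{corollary}\label{cor:one}
Assume P $\ne$ NP. For all $b\ge1$,
\[
1+e^{-10^{16}b^2}\le\mathcal R_1(b)\le\Big(1-\tfrac12e^{1/2-2b^2}\Big)^{-1}.
\]
In particular, the relaxed R-LRR has a polynomial time $1.126$-approximation but no polynomial time approximation scheme.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\eps=e^{-10^{16}b^2}$. For the upper bound take $\eta=\frac12e^{1/2-2b^2}$, so that the second value of $K$ in Lemma~\ref{lem:round} is $b$. Apply Lemma~\ref{lem:irls} with arbitrarily small $\delta$, and compare with $\{0\}$ as above.
\end{proof}

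The relaxed model comes from replacing the rank and the $\ell_{2,0}$ penalty by their convex surrogates. By Proposition~\ref{prop:equiv}, the first replacement changes nothing. By Section~\ref{sec:complexity} and Corollary~\ref{cor:one}, the second turns a polynomial time problem into one that is NP-hard to approximate.

\subsection{Limits of Reducing to R-PCA}
One might hope to improve REDU-EXPR so that its output is always optimal for \emph{some} parameter of the same order as $\lambda$. No efficient method can do this unless P $=$ NP.

\begin{corollary}
Fix $0<p\le1$ and $b\ge1$. For each of the five models, it is NP-hard to find, given $(X,\lambda)$, a point that is optimal for at least one parameter in $[\lambda/b,b\lambda]$.
\end{corollary}
\begin{proof}
Run such an algorithm on $(X,b\lambda)$. It gives a subspace $U$ that is optimal for some $\lambda'\in[\lambda,b^2\lambda]$. Then $\F_\lambda(U)\le\OPT(\lambda')\le\OPT(b^2\lambda)$, so $U$ is an $(\eps,b^2)$-solution for every $\eps$. Since $B_p(\eps)\to\infty$ as $\eps\to0$, Theorem~\ref{thm:lower} applies.
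\end{proof}
Thus assumptions on the data cannot be dropped from guarantees of global optimality for these models, even if $\lambda$ may be retuned within a constant factor.

\section*{Conclusion and Future Work}
For five equivalent subspace recovery models with column-wise noise, we have found, up to constant factors, how much $\lambda$ must be inflated to make accuracy $1+\eps$ tractable. The answer is a power of $1/\eps$ for $p<1$, $\sqrt{\log(1/\eps)}$ for $p=1$, and a constant for $p>1$.

The bounds are worst-case, and in our hard instances the optimal rank grows with the input. We have not determined the exact value of $\mathcal R_1(1)$, which lies in $(1,1.126)$ if P $\ne$ NP. We also do not know whether the factors $p$ and $1/(2-p)$ in the two theorems are needed.

\end{document}
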